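# The Exact Convergence Exponent of One-Layer GCN Training with a Recency Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor sampling biases the gradients of Graph Neural Networks (GNNs). The SpSC algorithm reduces this bias with a buffer that holds the nodes sampled in the last $t$ iterations. Its $O(1/\sqrt K)$ guarantee for $K$ iterations requires $t$ of order $\sqrt K\log K$. We determine how well any algorithm can do when such a buffer is its only means of recognizing a node.

Consider a one-layer graph convolutional network (GCN) with logistic loss, small weight decay, features in the unit ball and optimal weights of norm at most $W$. Its $N$ training nodes are sampled independently at a common rate, with fan-out $s$ and buffer hit rate $q$. The minimax squared gradient norm after $M$ node visits is $M^{-\gamma+o(1)}$, where

$$\gamma=\min\left\{1,\ \frac{\operatorname{arsinh}(\pi/W)}{\operatorname{arcosh}(q^{-1/(2s)})}\right\}.$$

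We prove this for fixed $s$ and $q$ with between $\log^4N$ and $N/\log^4N$ epochs, and for fixed batch size and window with $N^{\omega(1)}\le K\le \exp(N^{o(1)})$. In these regimes there is a phase transition at $q=(1+\pi^2/W^2)^{-s}$. Above it, a window independent of $K$ gives the rate $O(1/M)$. Below it, the exponent drops, even with unlimited computation.

## 1 Introduction

Training a GNN with sampled neighbors is a Stochastic Compositional Optimization (SCO) problem (Cong et al., 2020). Standard SCO algorithms keep a running estimate of every node's aggregated feature, which is expensive on large graphs. SpSC (Anonymous, 2022) keeps a node's estimate only while the node has been sampled within the last $t$ iterations.

The analysis of SpSC needs $t\gtrsim\sqrt K\log K$ to reach a squared gradient norm of $O(1/\sqrt K)$, so the buffer eventually holds the whole graph. Its experiments use $t=8$. This leaves open whether a growing window is required by the eviction rule or only by the moving average stored in each row.

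We answer the question for a one-layer GCN. Every hit renews a node's stay in the buffer, so the number of samples collected during a stay has a geometric tail. This tail determines the variance of estimating a polynomial of the aggregated feature. The complex poles of the sigmoid determine the degree that is needed. Comparing the two gives our results.

- **An algorithm (Theorem 1).** For one sampled aggregation followed by an analytic head, a hit rate above an explicit threshold suffices for all large $K$. The rate is $O(1/\sqrt K)$ for smooth nonconvex objectives and $O(1/M)$ for strongly convex ones.
- **A matching lower bound (Theorem 2).** For the logistic GCN, in the two regimes stated in the abstract, our exponent is optimal on both sides of the threshold. The bound covers every algorithm that recognizes nodes only through the buffer.

The second regime is the one SpSC aims for, a buffer whose size does not depend on the graph. There, the exponent $1/2$ is attainable exactly when the fan-out is asymptotically at least $\log N/(2\log(1+2\pi^2/W^2))$. Fan-out $o(\log N)$ allows no polynomial rate.

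The main difficulty in the lower bound is that evicted nodes return. The same $N$ nodes are sampled many times, so the observations are dependent, and an algorithm might reconnect them statistically. We show that this cannot improve the exponent.

## 2 Background and Motivation

### 2.1 GNN Computation

Each training node $v\in\{1,\dots,N\}$ has a label $y_v\in\{\pm1\}$ and a probability distribution $P_{v\cdot}$ on its neighbors. Features $x_u$ lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. The aggregated feature and the objective are

$$z_v=\sum_uP_{vu}x_u,\qquad F(\theta)=\frac1N\sum_vf(\theta,z_v,y_v).$$

We call $f$ the *head*. The *logistic GCN* has

$$f(\theta,z,y)=\log(1+e^{-y\langle\theta,z\rangle})+\tfrac\mu2\|\theta\|^2 .$$

We write $\sigma(x)=1/(1+e^{-x})$.

### 2.2 Sampling with a Recency Buffer

In each of $K$ iterations, every training node is *visited* independently with probability $p=m/N$, where $1\le m<N$. A visit reveals the label and the features of $s$ independent neighbors drawn from $P_{v\cdot}$. The expected number of visits is $M=Km$, and the number of epochs is $E=M/N$.

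A *run* is a maximal sequence of visits to one node in which consecutive visits are at most $t$ iterations apart. It is the lifetime of one row of the SpSC buffer. Ignoring the end of training, the number $J$ of visits in a run satisfies

$$\Pr[J\ge j]=q^{j-1},\qquad q=1-(1-p)^t .$$

The *hit rate* $q$ is also the stationary fraction of nodes in the buffer. Our exponents depend on the sampler through

$$\tau=\operatorname{arcosh}\big(q^{-1/(2s)}\big).$$

### 2.3 Algorithms That Forget Evicted Nodes

The *transcript* is the multiset of runs. Each run records its visit times, label and sampled features, but not the name of its node. A *recency algorithm* outputs any randomized function $\hat\theta$ of the transcript. It knows the head and all sampling parameters, and it may retain the entire transcript.

In this model both versions of SpSC are recency algorithms, since they use node names only to look up rows. An algorithm that chooses its own nodes, or pins a node in the buffer, is outside the class.

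For the logistic GCN, define

$$\mathcal R=\inf_{\text{recency algorithms}}\ \sup_{\text{graphs}:\ \|\arg\min F\|\le W}\ \mathbb E\|\nabla F(\hat\theta)\|^2 .$$

## 3 Optimal Training with a Recency Buffer

Let $\Theta$ be a closed convex set, with Euclidean projection $\Pi$.

**Assumption 1.** *$F$ is $L$-smooth.*

**Assumption 2.** *For all $\theta\in\Theta$ and $y$, we have $\nabla_\theta f(\theta,z,y)=\sum_{n\ge1}g_n(z)$ on $\mathbb B$. Each $g_n$ is a polynomial map of degree at most $n$, depending on $\theta$ and $y$, with $\|g_n\|\le Ae^{-rn}$ on $\mathbb B$ for constants $A,r>0$.*

The logistic GCN satisfies both assumptions on $\Theta=\{\|\theta\|\le W\}$, with

$$L=\mu+\tfrac14,\qquad r=\operatorname{arsinh}(\pi/W).\tag{1}$$

Indeed, the only singularities of $\sigma(Wu)$ in the closed Bernstein ellipse of parameter $e^r$ are the simple poles $\pm i\pi/W$ on its boundary. Its Chebyshev coefficients are therefore $O(e^{-rn})$. Substituting $u=-y\langle\theta,z\rangle/W$ into $\nabla_\theta f=\mu\theta-yz\,\sigma(Wu)$ gives the expansion, with $A$ independent of $d$.

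For a polynomial map $g$ of degree at most $\ell$, let $U_\ell[g](X_1,\dots,X_\ell)$ be its U-statistic. This is the unique symmetric function that is affine in each argument and equals $g(z)$ at $(z,\dots,z)$. It is unbiased for $g(z)$ when the $X_i$ are independent with mean $z$.

Fix $\lambda\ge\tau$ and a cutoff $D$, and put $\ell_n=\lceil n/\tanh\lambda\rceil$. In place of a moving average, a run with features $X_1,\dots,X_{sJ}$ produces

$$H=\sum_{n=1}^D\frac{\mathbf 1[sJ\ge\ell_n]}{q^{\lceil\ell_n/s\rceil-1}}\;U_{\ell_n}[g_n](X_1,\dots,X_{\ell_n}).\tag{2}$$

Algorithm 1 in Section 4 averages these values and takes projected gradient steps.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $K\ge2$, $q\le q_0<1$ and $\tau\le\lambda$. With suitable stage lengths and cutoff, Algorithm 1 has the following guarantees.*

*(a) Suppose $F$ is $\mu$-strongly convex, its minimizer lies in $\Theta\subseteq\{\|\theta\|\le W\}$, and $K\ge Ct\log^3M$. Then the last iterate satisfies*

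$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\begin{cases}C/M,&\lambda<r,\\ CM^{-r/\lambda}\log^4M,&\lambda\ge r.\end{cases}$$

*(b) Suppose $\lambda<r$, the initial objective gap on $\Theta$ is at most $\Delta$, and $\sqrt K\ge Ct\log K$. Let $\mathcal G(\theta)=L(\theta-\Pi(\theta-\nabla F(\theta)/L))$, which is $\nabla F(\theta)$ in the unconstrained case. Then a uniformly chosen iterate satisfies $\mathbb E\|\mathcal G(\hat\theta)\|^2\le C/\sqrt K$.*

*The constant $C$ depends only on $A,r,\lambda,q_0,L$, together with $\mu,W$ in (a) and $\Delta$ in (b).*

The condition $\tau<r$ does not involve $K$. For the logistic GCN it reads

$$q>q_*:=(1+\pi^2/W^2)^{-s}.\tag{3}$$

In particular, $t=1$ suffices with a fan-out of order $\log N$.

**A matching lower bound.** The next theorem shows that the threshold and the exponent below it are both optimal.

**Theorem 2.** *Consider the logistic GCN with fixed $W,\mu>0$ such that $\mu W<\sigma(-W)$, and let $r$ be as in (1). Let $N\to\infty$ and $\tau\to\tau_0$ in one of two regimes:*

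1. *$s$ is fixed, $0<\tau_0<\infty$, and $\log^4N\le E\le N/\log^4N$.*
2. *$m$ and $t$ are fixed, $0<\tau_0\le\infty$, $\log K/\log N\to\infty$, and $\log K=N^{o(1)}$.*

*Then, in every dimension $d\ge1$,*

$$\mathcal R=M^{-\min\{1,\ r/\tau_0\}+o(1)}.$$

The condition on $\mu$ ensures that minimizers of norm close to $W$ occur.

In regime 2, if $s/\log N\to c$, then $\cosh\tau_0=e^{1/(2c)}$. The exponent is $0$ when $c=0$. It is at least $1/2$ exactly when $c\ge1/(2\log(1+2\pi^2/W^2))$, and it equals $1$ exactly when $c\ge1/\log(1+\pi^2/W^2)$.

These bounds do not contradict the SpSC theorems, whose window grows with $K$. They determine how much can be gained by changing the update while keeping the eviction rule.

## 4 Implementation Details

**Algorithm 1: One stage of $2k$ iterations, where $k\ge t\ell_D$**

1. Empty the buffer and hold $\theta$ fixed.
2. Run the sampler for $2k$ iterations. Append each visit's features to its row, and evict by recency.
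3. Let $S$ be the sum of (2) over the runs that start in the first $k$ iterations.
4. Set $\hat g=S/(N\bar R)$, where $\bar R=\sum_{i=1}^kp(1-p)^{\min(i-1,t)}$.
5. Update $\theta\leftarrow\Pi(\theta-\hat g/L)$.

The condition $k\ge t\ell_D$ ensures that every term in step 3 is determined within the stage. A visit stays in the buffer for at most $t/(1-q)$ iterations in expectation. The buffer therefore holds $O(stm/(1-q))$ feature vectors in expectation, independently of $K$.

For the logistic GCN, the U-statistic of $z\langle\theta,z\rangle^j$ is

$$\frac1\ell\binom{\ell-1}{j}^{-1}\sum_{i=1}^{\ell}X_i\,e_j\big((\langle\theta,X_{i'}\rangle)_{i'\ne i}\big),$$

where $e_j$ is the elementary symmetric polynomial. Thus (2) takes $d\cdot\mathrm{poly}(\ell_D)$ arithmetic operations. We make no running-time claim for general heads.

## 5 Evaluation of the Threshold

We report no training experiments. Table 1 evaluates (3).

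*Table 1: Critical fraction $q_*$ of nodes held in the buffer.*

| | $s=1$ | $s=5$ | $s=25$ |
|---|---|---|---|
| $W=2$ | 0.288 | 0.0020 | $3.2\times10^{-14}$ |
| $W=5$ | 0.717 | 0.189 | $2.4\times10^{-4}$ |
| $W=10$ | 0.910 | 0.625 | 0.095 |

For scale, the largest SpSC experiment has 2.4 million nodes, 8192 sampled nodes per layer and $t=8$. Under uniform sampling these values give $q\approx0.027$. The critical fan-outs for the three rows are then about 2.9, 10.9 and 38.4. These are worst-case figures for one layer, and they do not predict the behavior of that three-layer experiment.

## 6 Related Work

Wang & Yang (2025) prove oracle lower bounds for coupled compositional optimization, for a first-order scheme that keeps state for every block. Their bounds do not address eviction. In conditional stochastic optimization, the optimizer can reduce bias by choosing its inner sample sizes (Hu et al., 2021). Here those sizes are imposed by the buffer. To our knowledge, no lower bound for training with a recency buffer was known.

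Estimator (2) uses the random truncation of McLeish (2011) and Rhee & Glynn (2015). Chopin et al. (2024) apply geometric truncation to a Taylor series and give sufficient conditions for finite variance. The connection between analyticity and exponential sample tails goes back to Nacu & Peres (2005).

The closest statistical work estimates populations of Bernoulli parameters by polynomial approximation and moment matching (Tian et al., 2017; Vinayak et al., 2019). Vinayak et al. bound the $\ell$-sample estimator of a degree-$n$ Chebyshev polynomial uniformly by $(\ell+1)e^{n^2/\ell}$. For $n=o(\ell)$, our Lemma 4 halves this exponent in root mean square and holds in every dimension. The exact exponent of that lemma is needed to reach (3).

Polyanskiy & Wu (2019) derive phase transitions in minimax exponents by complex analysis, for independent observations of each unit. Our runs are dependent. Han & Niles-Weed (2024) bound the effect of changing one component of a shuffled sample. Lemma 8 is a time-dependent analogue with a complex parameter, proved by the standard two-replica second moment method.

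## 7 Conclusion

For a one-layer logistic GCN with a recency buffer, we have found the optimal convergence exponent in two regimes. It depends only on the hit rate, the fan-out and the weight bound. The sharp threshold for several sampled layers remains open, as does the extension of regime 1 to more epochs.

## 8 Appendix

### 8.1 Proof of Theorem 1

We use two classical results.

- **Bernstein's inequality.** If a polynomial $Q$ of degree at most $\nu$ is bounded by $1$ on $[-1,1]$, then $|Q(\cos(\omega+i\eta))|\le e^{\nu|\eta|}$.
- **Banach's theorem (1938).** A symmetric multilinear form on a real Hilbert space has norm $\sup_{\|h\|=1}|A(h,\dots,h)|$.

#### 8.1.1 Supporting Lemmas

For $z\in\mathbb C$, $a\in(-1,1)$ and $x=\pm1$, define

$$b_z(x)=\frac{1+xz}2,\qquad \kappa(z,a)=\sum_{x=\pm1}\frac{|b_z(x)|^2}{b_a(x)}=1+\frac{|z-a|^2}{1-a^2}.$$

**Lemma 3.** *If $z=\cos(\omega+i\eta)$ with $\eta>0$, then $\min_a\kappa(z,a)=\cosh^2\eta$, attained at $a=\cos\omega/\cosh\eta$.*

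*Proof.* We have $|1\pm z|=\cosh\eta\pm\cos\omega$, so $\sum_x|b_z(x)|=\cosh\eta$. Apply Cauchy–Schwarz. Equality holds when $b_a$ is proportional to $|b_z|$. □

**Lemma 4.** *Let $\ell\ge1$, $\lambda>0$ and $\nu=\ell\tanh\lambda$. Let $g$ be a polynomial map of degree at most $\nu$ with $\|g\|\le1$ on $\mathbb B$. For i.i.d. $X_i\in\mathbb B$,*

$$\mathbb E\|U_\ell[g]\|^2\le(\ell+1)^2e^{2\lambda\nu}(\cosh\lambda)^{-2\ell}.$$

*Proof.* Put $z=\mathbb EX_1$ and $v=1-\|z\|^2$, so that $\mathbb E\|X_i-z\|^2\le v$. Write $g(z+h)=\sum_{k\le\nu}A_k(h,\dots,h)$ with $A_k$ symmetric and $k$-linear. By uniqueness,

$$U_\ell[g]=\sum_{k\le\nu}\binom\ell k^{-1}\sum_{|S|=k}A_k\big((X_i-z)_{i\in S}\big).$$

Terms with different $S$ are orthogonal. Hence

$$\mathbb E\|U_\ell[g]\|^2\le\sum_{k\le\nu}\binom\ell k^{-1}\|A_k\|^2v^k.\tag{4}$$

We claim that for every $\eta>0$,

$$\|A_k\|^2v^k\le e^{2\nu\eta}(\sinh\eta)^{-2k}.\tag{5}$$

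This is immediate if $v=0$. Otherwise fix unit vectors $h$ and $e$. The line $z+\zeta h$ meets $\mathbb B$ for $\zeta\in[-\zeta_-,\zeta_+]$, and $\zeta_-\zeta_+=v$ for every direction $h$. Map this interval affinely onto $[-1,1]$, and let $a$ be the image of $0$. The complex disc $|\zeta|\le\sqrt v\sinh\eta$ maps onto

$$\{u:|u-a|\le\sqrt{1-a^2}\sinh\eta\}=\{u:\kappa(u,a)\le\cosh^2\eta\}.$$

By Lemma 3 and Bernstein's inequality, $|\langle e,g(z+\zeta h)\rangle|\le e^{\nu\eta}$ on that disc. Cauchy's estimate and Banach's theorem give (5).

Take $\tanh\eta=k/\nu$ in (5), passing to the limit at the endpoints. Also use $\binom\ell k^{-1}\le(\ell+1)k^k(\ell-k)^{\ell-k}\ell^{-\ell}$. The $k$th term of (4) is then at most $(\ell+1)e^{\psi(k)}$, where

$$e^{\psi(k)}=\frac{(\nu+k)^{\nu+k}(\ell-k)^{\ell-k}}{(\nu-k)^{\nu-k}\,k^k\,\ell^\ell},\qquad\psi'(k)=\log\frac{\nu^2-k^2}{k(\ell-k)}.$$

The maximum is at $k=\nu^2/\ell$, where

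$$e^{\psi(k)}=(1+\tanh\lambda)^{\ell+\nu}(1-\tanh\lambda)^{\ell-\nu}=e^{2\lambda\nu}(\cosh\lambda)^{-2\ell}.$$

There are at most $\ell+1$ terms. □

**Lemma 5.** *Let $V=A\sum_{n\le D}(\ell_n+1)e^{\lambda(n+1)-rn}$. Conditionally on $\theta$, one stage of Algorithm 1 satisfies*

$$\mathbb E\|\hat g-\nabla F(\theta)\|^2\le\frac{4V^2}{(1-q)km}+Ce^{-2rD}.$$

*Proof.* The denominator in (2) equals $\Pr[sJ\ge\ell_n]$, and $J$ is independent of the features. A run of node $v$ therefore has $\mathbb EH=h_v:=\sum_{n\le D}g_n(z_v)$. This is within $Ce^{-rD}$ of the node's gradient.

The denominator is at least $q^{\ell_n/s}\ge(\cosh\lambda)^{-2\ell_n}$, and $n\le\ell_n\tanh\lambda\le n+1$. Lemma 4 and Minkowski's inequality give $\mathbb E\|H\|^2\le V^2$.

Let $R_v$ count the runs of $v$ that start in the first $k$ iterations. Its mean is $\bar R$. Starts at two different times are mutually exclusive if the times are at most $t$ apart, and independent otherwise. Thus $\operatorname{Var}R_v\le\bar R$. Now write

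$$\sum_{i\le R_v}H_{v,i}-\bar Rh_v=\sum_{i\le R_v}(H_{v,i}-h_v)+(R_v-\bar R)h_v.$$

The value $H_{v,i}$ is independent of earlier runs and of its own starting time, so the sum on the right is a martingale. Each of the two terms has second moment at most $\bar RV^2$. Finally, nodes are independent and $N\bar R\ge(1-q)km$. □

#### 8.1.2 Remaining Steps towards Theorem 1

We have $V\le C$ when $\lambda<r$, and $V\le CD^2e^{(\lambda-r)D}$ otherwise. Write $\xi=\hat g-\nabla F(\theta)$, and let $\theta^+$ be the next iterate.

**(a)** Take $D=\lceil\log M/(2\max\{r,\lambda\})\rceil$ and $I=\lceil(L/\mu)\log M\rceil$ stages. In the $j$th stage from the end, use $k=\lfloor K/(4j^2)\rfloor$. The stages fit within $K$ iterations, and the hypothesis on $K$ gives $k\ge t\ell_D$.

Let $\varepsilon^2$ denote the claimed rate. Lemma 5 gives $\mathbb E\|\xi\|^2\le Cj^2\varepsilon^2$ in that stage. For the minimizer $\theta_*$,

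$$\|\theta^+-\theta_*\|\le(1-\mu/L)\|\theta-\theta_*\|+\|\xi\|/L.$$

The final root mean square distance is therefore at most $2W/M+C\varepsilon\sum_jj(1-\mu/L)^{j-1}\le C\varepsilon$. Smoothness gives the gradient bound.

**(b)** Take $D=\lceil(\log K)/r\rceil$, $k=\lceil\sqrt K\rceil$ and $I=\lfloor K/(2k)\rfloor$. Then $\mathbb E\|\xi\|^2\le C/\sqrt K$. With $\delta=\theta^+-\theta$, projection gives $\langle\hat g,\delta\rangle\le-L\|\delta\|^2$. Hence

$$F(\theta^+)\le F(\theta)-\tfrac L4\|\delta\|^2+\|\xi\|^2/L,\qquad\|\mathcal G(\theta)\|\le L\|\delta\|+\|\xi\|.$$

Summing over stages bounds the average of $\mathbb E\|\mathcal G\|^2$ by $8L\Delta/I+C/\sqrt K$. □

### 8.2 Proof of Theorem 2

For the upper bound, note that $tp\le-\log(1-q)$. Thus $K\ge Ct\log^3M$ eventually holds in both regimes. Apply Theorem 1(a) with $\lambda>\tau_0$, and let $\lambda\downarrow\tau_0$. If $\tau_0=\infty$, output $0$.

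For the lower bound it suffices to take $d=1$. All labels are $+1$. Every training node has the same two neighbors, with features $\pm1$. A node of *type* $z\in[-1,1]$ gives them weights $b_z(\pm1)$. Then

$$F'(\theta)=\mu\theta-\frac1N\sum_v\phi_\theta(z_v),\qquad\phi_\theta(z)=z\,\sigma(-\theta z).$$

Suppose two graphs have minimizers $\theta_0,\theta_1\in[-W,W]$, and their transcripts are at total variation distance at most $1/2$. For every $\theta$,

$$|F_0'(\theta)|+|F_1'(\theta)|\ge\mu|\theta_0-\theta_1|\ge(\mu/L)|F_1'(\theta_0)|.$$

Le Cam's two-point argument gives

$$\mathcal R\ge c\,|F_1'(\theta_0)|^2.\tag{6}$$

Fix $0<w<W$ and $0<\lambda<\lambda'<\tau_0$. Put $r_w=\operatorname{arsinh}(\pi/w)$ and $\kappa_0=\cosh^2\lambda'$. Constants below may depend on these choices and on the fixed parameters of the regime.

By Lemma 3, a sufficiently fine finite grid $\mathcal A\subset[-1/\cosh\lambda,1/\cosh\lambda]$ has two properties:

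- Every $z=\cos(\omega\pm i\lambda)$ with $\omega$ real has some $a\in\mathcal A$ with $\kappa(z,a)\le\kappa_0$.
- Adjacent grid points satisfy $\kappa(a,a')\le\kappa_0$ in both orders.

Our graphs contain *decoys*, which are nodes with types in $\mathcal A$. They also contain *orbits*. An orbit of phase $\omega$ consists of $n$ nodes with types $\cos(\omega+2\pi j/n)$, $1\le j\le n$.

#### 8.2.1 Supporting Lemmas

**Lemma 6.** *There is $\alpha>0$ such that the following holds for all large $n$ divisible by $4$. Take $h$ orbits and any decoys, using at most $\alpha N$ nodes in total. Give all orbits phase $0$ in graph 0 and phase $\pi/n$ in graph 1. The remaining nodes can be given one common type, the same in both graphs, so that $\theta_0=w$, $|\theta_1|\le W$ and*

$$|F_1'(w)|\ge c\,(hn/N)\,e^{-nr_w}.$$

*Proof.* In graph 0, the mean of $\phi_w$ is at most $\alpha$ if the common type is $0$. It is at least $(1-\alpha)\sigma(-w)-\alpha$ if the common type is $1$. Since $0<\mu w<\sigma(-w)$, for small $\alpha$ some intermediate type gives $F_0'(w)=0$. Changing the phase moves each type by at most $\pi/n$, so $|\theta_1-w|\le C/n$.

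Define $\rho_k$ by $\sinh\rho_k=(2k+1)\pi/w$. The partial fraction expansion of $\tanh$ and the Poisson kernel give

$$\phi_w(z)=\frac z2-\frac2w\sum_{k\ge0}\left(1-\frac{\sinh^2\rho_k}{z^2+\sinh^2\rho_k}\right),$$

$$\frac{\sinh^2\rho}{\cos^2\omega+\sinh^2\rho}=\tanh\rho\,\Big(1+2\sum_{j\ge1}(-1)^je^{-2j\rho}\cos2j\omega\Big).$$

For positive $j$ divisible by $4$, the coefficient of $\cos j\omega$ in $\phi_w(\cos\omega)$ is therefore

$$c_j=\frac4w\sum_{k\ge0}e^{-j\rho_k}\tanh\rho_k>0.$$

Averaging over an orbit retains only the frequencies divisible by $n$. The two orbit averages thus differ by $2\sum_{j\text{ odd}}c_{jn}\ge ce^{-nr_w}$. □

**Lemma 7.** *Let $\Phi$ be a trigonometric polynomial of period $2\pi/n$ with values in a complex normed space. Suppose $\|\Phi(\omega\pm i\lambda)-\Phi_0\|\le\Xi$ for a fixed $\Phi_0$ and all real $\omega$. Then $\|\Phi(0)-\Phi(\pi/n)\|\le C\Xi e^{-n\lambda}$.*

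*Proof.* Shifting the contour bounds the coefficient of $e^{ijn\omega}$, for $j\ne0$, by $\Xi e^{-|j|n\lambda}$. Sum over odd $j$. □

Let $Q_z$ be the law of the transcript of one node of type $z$. It is polynomial in $z$, so it defines a complex measure of mass one for every $z\in\mathbb C$. We multiply measures by convolution under union of multisets. The transcript of a graph then has law $\prod_vQ_{z_v}$. This product is commutative, the norm $\|\cdot\|_1$ is submultiplicative, and probability laws have norm one.

**Lemma 8.** *In regime 1, for large $N$, if $\kappa(z,a)\le\kappa_0$ and $1\le E\le cG$, then*

$$\|(Q_z-Q_a)Q_a^G\|_1\le C\sqrt{E/G}.$$

*Proof.* Sample nodes $0,\dots,G$, all of type $a$. Order their runs by starting time, breaking ties at random. Retaining this order can only increase the norm to be bounded.

Let $\mathcal P$ be the set of runs of node $0$. For run $i$, let $\Lambda_i$ be the product of $b_z(x)/b_a(x)$ over its features. The density of $Q_zQ_a^G$ relative to $Q_a^{G+1}$ is

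$$\Lambda=\mathbb E\Big[\prod_{i\in\mathcal P}\Lambda_i\ \Big|\ \text{transcript}\Big],\qquad\mathbb E\Lambda=1.$$

Let $\mathcal P'$ be a conditionally independent copy of $\mathcal P$, given the visit times of all runs. Given these times, the features are i.i.d. and independent of $\mathcal P$. Hence

$$\mathbb E|\Lambda|^2\le\mathbb E\prod_{i\in\mathcal P\cap\mathcal P'}\kappa_0^{sJ_i}.\tag{7}$$

Call a node *free* if it was not visited in the preceding $t$ iterations. Given the times, all consistent assignments of runs to nodes are equally likely, and they have the same number of free nodes at every iteration. A uniform assignment can therefore be built forward in time, by giving the new runs to distinct uniformly chosen free nodes.

Consequently, $\mathcal P'$ can be generated by a token moving over the original process. In each iteration, an unattached token is placed on a uniformly chosen free node. If that node is visited, the token attaches to the new run until eviction.

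Condition on all visits to nodes $1,\dots,G$. Let $u_k$ be one plus the number of these nodes that are free at iteration $k$. Given the past, a run of $\mathcal P\cap\mathcal P'$ starts at iteration $k$ with probability at most $p/u_k$. Its factor in (7) has conditional mean at most

$$\Gamma=\frac{(1-q)\kappa_0^s}{1-q\kappa_0^s},$$

which is bounded because $\lambda'<\tau_0$. This factor is determined before node $0$ is free again, and no other common run starts in the meantime. Backward induction on $k$ therefore bounds the conditional mean of the product in (7) by $\prod_k(1+\Gamma p/u_k)$.

The variable $u_k-1$ is binomial with mean at least $(1-q)G$. Jensen's inequality over $k$, followed by Chernoff's bound, gives

$$\mathbb E|\Lambda|^2\le\max_k\mathbb E\,e^{\Gamma E/u_k}\le e^{2\Gamma E/((1-q)G)}+e^{\Gamma E-(1-q)G/8}\le1+CE/G.$$

Thus $\mathbb E|\Lambda-1|\le C\sqrt{E/G}$. □

#### 8.2.2 Remaining Steps towards Theorem 2

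**Regime 1.** Let $n$ be the least multiple of $4$ above $(\log M+2\log\log M)/(2\lambda)$, so that $n=\Theta(\log N)$. Use $h=\lfloor\alpha N/(2n)\rfloor$ orbits and $nG$ decoys of each type, where $G=\lfloor\alpha N/(2n|\mathcal A|)\rfloor$. Put $\varepsilon=\sqrt{E/G}$. The upper bound on $E$ gives $n\varepsilon\to0$.

Set $\widetilde Q_z=Q_z\prod_{a\in\mathcal A}Q_a^G$, and fix $a_0\in\mathcal A$. Move from any $z=\cos(\omega\pm i\lambda)$ to its grid point, and then along the grid to $a_0$. Applying Lemma 8 at each step gives $\|\widetilde Q_z-\widetilde Q_{a_0}\|_1\le C\varepsilon$.

The transcript of one orbit together with all decoys has law

$$\Phi(\omega)=\prod_{j=1}^n\widetilde Q_{\cos(\omega+2\pi j/n)}.$$

This has period $2\pi/n$, and

$$\|\Phi(\omega\pm i\lambda)-\widetilde Q_{a_0}^{\,n}\|_1\le(1+C\varepsilon)^n-1\le Cn\varepsilon.$$

By Lemma 7, changing one orbit's phase changes the transcript law by at most $Cn\varepsilon e^{-n\lambda}$. Change the orbits one at a time, using the same decoys in each comparison. The distance between the two graphs is at most

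$$Chn\varepsilon e^{-n\lambda}\le C\sqrt{nM}\,e^{-n\lambda}=o(1).$$

Lemma 6 and (6) yield

$$\mathcal R\ge c\,(M\log^2M)^{-r_w/\lambda}.\tag{8}$$

**Regime 2.** Here $q=\Theta(1/N)$. Let $n$ be the least multiple of $4$ above $(\log(M/q)+\log\log M)/(2\lambda)$. A *block* consists of one orbit and $n$ decoys of each type. It has $B=n(1+|\mathcal A|)=N^{o(1)}$ nodes. Use $h=\lfloor\alpha N/B\rfloor$ blocks. Since $\lambda'<\tau_0$, we have $q\kappa_0^s\le N^{-c}$. For large $N$ this gives

$$4B^2q\kappa_0^s\le\tfrac12.\tag{9}$$

An *episode* is a maximal sequence of visits to one block with gaps of at most $t$. Reveal the block and time of each visit, and which visits within an episode belong to the same node. Call this information the *pattern*. It has the same law in both graphs. Together with the features it determines the blocks' transcript, since each run lies within one episode. Nodes outside the blocks are identical in the two graphs and can be ignored.

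Given the pattern, the episodes are independent. The distinct nodes of each episode form a uniformly chosen ordered tuple from its block.

An episode with at least $j$ visits contains a chain of $j$ distinct visits with successive gaps in $[0,t]$. Since $(t+1)p\le4q$, the expected number of such episodes is at most $M(4Bq)^{j-1}$. By (9), the probability that some episode has more than $n$ visits is at most $MB^{-n}=o(1)$.

Consider an episode with $j\le n$ visits. Let $\Phi(\omega)$ be the conditional law of its features when the orbit has phase $\omega$. It has period $2\pi/n$. Use the norm

$$\|\nu\|_*^2=\sum_x|\nu(x)|^2/\Phi(0)(x).$$

The measure $\Phi(\omega\pm i\lambda)$ is an average of product measures, one for each tuple of nodes. Match each tuple to a tuple of distinct decoys with $\kappa\le\kappa_0$ in every position. This is possible because each type has $n\ge j$ decoys. The matched tuple has probability at least $B^{-j}$ under $\Phi(0)$. Each product measure, and hence their average, therefore has squared norm at most $B^j\kappa_0^{sj}$. Lemma 7 gives

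$$\chi^2\big(\Phi(\pi/n)\,\|\,\Phi(0)\big)\le CB^j\kappa_0^{sj}e^{-2n\lambda}.$$

Conditional KL divergence adds over episodes, and each summand is at most its $\chi^2$ divergence. By (9), its expectation over patterns with no longer episode is at most

$$Ce^{-2n\lambda}\sum_{j\ge1}M(4Bq)^{j-1}B^j\kappa_0^{sj}\le C\frac Mq e^{-2n\lambda}=o(1).$$

Pinsker's and Jensen's inequalities show that the transcripts are at distance $o(1)$. Lemma 6 and (6) yield

$$\mathcal R\ge c\,\big((M/q)\log M\big)^{-r_w/\lambda}=M^{-r_w/\lambda-o(1)}.\tag{10}$$

**The exponent is at most one.** Fix $a=\min\{\mu W,1/4,\sqrt\mu/2\}$. Give every node type $a$ in graph 0 and type $a+\varepsilon$ in graph 1, where $\varepsilon=c/\sqrt{sM}\le a$. Both minimizers lie in $[0,a/\mu]\subseteq[0,W]$.

Even with node names revealed, the KL divergence is at most $CsM\varepsilon^2$, which is below $1/2$ for small $c$. For $z\in[a,2a]$ we have $0\le\theta_0z\le1/2$, so $\partial_z\phi_{\theta_0}(z)\ge\sigma(-1/2)/2$. Thus (6) gives $\mathcal R\ge c/(sM)=M^{-1-o(1)}$ in both regimes.

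Combine this bound with (8) or (10), and let $w\uparrow W$ and $\lambda\uparrow\tau_0$. Theorem 2 follows. □
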